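# Worst-Case Power of the Best Difference Kernel in Change-Point Tests with Unimodal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much weighted U-statistic change-point tests, with weight exponent $\gamma<1/2$, can be guaranteed to gain from the choice of kernel when the noise is i.i.d. with a unimodal density. The kernel is an odd, square-integrable function of the difference of two observations. It may depend on the density, the jump and the sample size $n$, and the U-process is standardized by its null standard deviation. Let $H$ be the Hellinger distance between the laws before and after the change, and put $m=n(\tau(1-\tau))^{2-2\gamma}$ for a change at time $\tau n$. If $H^2\min(m^{3/4},m^{1/2}n^{1/6})\to\infty$, a piecewise linear kernel gives a consistent test. If this quantity tends to zero and $m\to\infty$, there are unimodal densities, depending on $n$, for which every kernel has the same limit behavior as under the hypothesis. A central change thus takes of order $H^{-3}$ observations in the worst case, rather than $H^{-2}$. For exponential noise and a central change, the critical jump height for the best kernel is $n^{-3/4}$, while that of the envelope power is $n^{-1}$.

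## 1. Introduction

This paper asks how far the power of weighted U-statistic change-point tests can be raised by choosing the kernel well. Dehling, Vuk and Wendler (2024) described how the power of these tests depends on the weight, and compared it with the envelope power for normal data. Their theorems allow a general odd kernel, so one may hope that a suitable kernel comes close to the envelope for other noise distributions too. We show that for unimodal noise the best kernel can lose a power of the sample size, and we find the worst-case loss up to constants.

The observations are
$$
X_i=\mu+\Delta\,1_{\{i>k^*\}}+\xi_i,\qquad 1\le i\le n,
$$
where the $\xi_i$ are i.i.d. with density $f$. The hypothesis is $\Delta=0$. For an odd function $g$ and $0\le\gamma<1/2$, the test statistic is
$$
M_n=\max_{1\le k<n}|G_n^\gamma(k)|,\qquad
G_n^\gamma(k)=\frac{1}{n^{3/2}\big(\frac kn(1-\frac kn)\big)^\gamma}\sum_{i\le k}\sum_{j>k}g(X_j-X_i).
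$$
The choices $g(x)=x$ and $g(x)=\operatorname{sgn}x$ give the CUSUM and Wilcoxon tests.

The null theory of these statistics can be found in Csörgő and Horváth (1997), and Dehling, Vuk and Wendler (2022) treat $\gamma=1/2$. Local power was studied by Szyszkowicz (1991), Ferger (1994) and Dehling, Vuk and Wendler (2024), and for symmetric kernels by Dehling, Vogel and Wendler (2026). These results concern a fixed kernel. Horváth, Miller and Rice (2020) improve the detection of early changes through the weight, and Verzelen et al. (2023) obtain optimal thresholds for Gaussian noise. Worst-case comparisons over noise distributions go back to Hodges and Lehmann (1956). For densities that need not be smooth, the natural benchmark is the Hellinger distance; see Le Cam (1973). Compton and Valiant (2025) showed that, for a known unimodal density, location estimators attain this benchmark up to logarithms. Law, Yau and Sejdinovic (2017) exploit the related fact that symmetry of paired differences is preserved when symmetric noise is added. We know of no earlier detection boundary for the class of all odd difference kernels when the kernel may vary with $n$.

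We prove matching finite-sample bounds for this class over unimodal densities, with critical values measured in null standard deviations. Theorem 1 constructs a good kernel from $f$, $\Delta$ and $n$. Theorem 2 constructs a density, depending on $n$ and $k^*$, for which no square-integrable kernel does better. Theorem 3 gives the consequence for early changes of fixed height, with a fixed density and a fixed kernel. Theorem 4 finds the detection boundary for exponential noise when the change is not too close to the border.

## 2. Preliminaries and definitions

We write $\mathbb P_0$ for probabilities under the hypothesis and $\mathbb P_1$ for those under the alternative $(k^*,\Delta)$, where $1\le k^*<n$ and $\Delta\neq0$. The letters $c,C$ denote positive constants that depend at most on $\gamma$ and may change from line to line.

A density is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to the right of it. It need not be bounded, continuous or symmetric. We measure the size of the change by
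$$
H^2=\frac12\int\Big(\sqrt{f(x-\Delta)}-\sqrt{f(x)}\Big)^2dx\in(0,1].
$$

Let $\xi,\eta$ be independent with density $f$. A *kernel* is a nonrandom odd Borel function $g$ with $\mathbb E g(\xi-\eta)^2<\infty$. Put
$$
\psi(x)=\mathbb E g(x-\xi),\qquad \sigma^2=\mathbb E\psi(\xi)^2,\qquad u=\mathbb E g(\xi-\eta+\Delta),
$$
$$
s_n^2=\frac{n-2}{n}\,\sigma^2+\frac1n\,\mathbb E g(\xi-\eta)^2 .
$$
Under the hypothesis, $\operatorname{Var}G_n^0(k)=\frac kn(1-\frac kn)s_n^2$. Our tests reject when $M_n>q\,s_n$.

For a fixed kernel, $s_n\to\sigma$, so this is the usual normalization. For kernels that vary with $n$, the second term of $s_n^2$ may dominate. Hoeffding's decomposition gives $\mathbb E g(\xi-\eta)^2\ge2\sigma^2$, and hence
$$
\sigma^2\le s_n^2,\qquad \mathbb E g(\xi-\eta)^2\le n s_n^2. \tag{1}
$$

The location of the change and the weight enter through $\tau=k^*/n$ and
$$
m=n\big(\tau(1-\tau)\big)^{2-2\gamma},\qquad r=\min\big(m^{3/4},\,m^{1/2}n^{1/6}\big).
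$$
Note that $m\le\min(k^*,n-k^*)$. Under the alternative, the double sum in $G_n^\gamma(k)$ has mean $k(n-k^*)u$ for $k\le k^*$ and $k^*(n-k)u$ for $k\ge k^*$. Therefore
$$
\max_k|\mathbb E_1G_n^\gamma(k)|=|\mathbb E_1G_n^\gamma(k^*)|=\sqrt m\,|u|. \tag{2}
$$

## 3. Small changes under unimodal noise

The positive result uses the piecewise linear kernels
$$
g_{L,\Delta}(x)=(L-|x-\Delta|)_+-(L-|x+\Delta|)_+,\qquad L>0 .
$$
For $L\ge2|\Delta|$ these are three-part redescending functions of the kind used by Hampel (1974).

**Theorem 1.** *(i) For every density, every kernel and every $q>0$, we have $\mathbb P_0(M_n>qs_n)\le C/q^2$.*

*(ii) Let $f$ be unimodal, $\Delta\ne0$ and $n\ge2$. There is an $L>0$, depending only on $f,\Delta,n$, such that the kernel $g_{L,\Delta}$ satisfies*
$$
\mathbb P_1(M_n\le qs_n)\le \frac{Cq^2}{(rH^2)^{4/3}}\qquad\text{for all }k^*\text{ and all }q\ge1 .
$$

The quantity $r$ cannot be replaced by one of larger order. To describe the example, fix $0<\varepsilon\le1/2$ and put $b=1/2-\varepsilon$. Let $Z$ have density $1$ on $(-b,b)$ and an atom of mass $\varepsilon$ at each of $-b$ and $b$. Thus $Z$ is a uniform variable on $[-1/2,1/2]$ clipped at $\pm b$. Let $\zeta$ be standard exponential and independent of $Z$. Then $Z+\zeta$ has density
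$$
f_\varepsilon(x)=\begin{cases}0,&x<-b,\\ 1-(1-\varepsilon)e^{-(x+b)},&-b\le x<b,\\ e^{-x}\,\mathbb Ee^Z,&x\ge b.\end{cases} \tag{3}
$$
This density jumps upward by $\varepsilon$ at $-b$ and at $b$, and is unimodal with mode $b$. For $\varepsilon=1/2$ the two jumps coincide, and we obtain the exponential density.

**Theorem 2.** *Let $m\ge4^6$, $\varepsilon=\max(m^{-1/4},n^{-1/6})$ and $f=f_\varepsilon$. Suppose that $rH^2\le1$. Then samples under the hypothesis and under the alternative can be constructed on one probability space so that, for every kernel, their statistics satisfy*
$$
\mathbb E\big(M_n^{(1)}-M_n^{(0)}\big)^2\le C\big(rH^2+m^{-1/6}\big)s_n^2 .
$$
*In particular, for every kernel and all $q,t>0$,*
$$
\mathbb P_1\big(M_n>(q+t)s_n\big)\le\mathbb P_0(M_n>qs_n)+\frac{C(rH^2+m^{-1/6})}{t^2}.
$$

As a function of $\Delta$, the quantity $H^2$ is continuous and takes every value in $(0,1)$. The two theorems therefore give the following dichotomy.

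**Corollary 3.1.** *Let $k_n^*$ be such that $m_n\to\infty$, and let $a_n\in(0,1)$.*

*(i) Suppose $r_na_n\to\infty$. For every $\alpha\in(0,1)$ and all unimodal $f_n$ and jumps $\Delta_n$ with $H^2\ge a_n$, there are kernels and a constant $q$ for which the test has level $\alpha$ and is consistent.*

*(ii) Suppose $r_na_n\to0$. There are unimodal $f_n$ and jumps $\Delta_n$ with $H^2=a_n$ such that, for every sequence of kernels with $s_n>0$, the Lévy distance between the laws of $M_n/s_n$ under $\mathbb P_0$ and $\mathbb P_1$ tends to zero. If the null laws converge to a law without an atom at $q$, the asymptotic power equals the asymptotic size.*

**Remark 1.** (i) For a change after a fixed fraction of the sample, $r\asymp n^{2/3}$. The worst-case sample size of the best kernel is thus of order $H^{-3}$.

(ii) Let $\kappa=\frac{1-2\gamma}{2(1-\gamma)}$ be the critical exponent of Dehling, Vuk and Wendler (2024). If $k^*\asymp n^\beta$ with $\kappa<\beta<1$, then $m\asymp n^\delta$ with $\delta=(2-2\gamma)(\beta-\kappa)$. The boundary for $H^2$ is $n^{-3\delta/4}$ for $\delta\le2/3$, and $n^{-\delta/2-1/6}$ for $\delta\ge2/3$.

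(iii) The Wilcoxon kernel is far from this boundary. Mix the uniform law on $[0,\Delta]$, with weight $a$, and the uniform law on $[-R,R]$. As $R\to\infty$ we have $H^2\to a$, while $u=\mathbb P(|\xi-\eta|<\Delta)\to a^2$ and $\sigma^2=1/3$. The drift (2) is then large only if $m^{1/4}H^2$ is large.

(iv) Like the envelope test, the kernel of Theorem 1 uses knowledge of $f$ and $\Delta$. Theorem 2 grants the same knowledge and assumes no Gaussian limit. It does not cover kernels computed from the data. It is informative only for critical values that are large compared with $(rH^2+m^{-1/6})^{1/2}s_n$, which in Corollary 3.1(ii) includes all fixed positive multiples of $s_n$.

### 3.1. Comparison with the envelope power

For given $f$, the envelope power is the largest power of a level $\alpha$ test against a specified alternative. By tensorization of the Hellinger distance, it is at most $\alpha+(2\min(k^*,n-k^*)H^2)^{1/2}$.

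In the setting of Theorem 2, the change is easy to detect by other means. Reject when the minima of the first $\lceil m\rceil$ and the last $\lceil m\rceil$ observations differ by more than $|\Delta|/2$. We show in Section 6.2 that both error probabilities of this test are at most
$$
2\exp(-c\,mH^2). \tag{4}
$$
Hence the envelope power tends to one throughout the range $1/m\ll H^2\ll1/r$, where Corollary 3.1(ii) applies.

The reason for the gap is that the information lies in the jump at $-b$, where the density is small. An odd kernel cannot respond to this jump without also responding to its mirror image at $b$. There the density is of order one, which makes the variance large.

## 4. Early changes of fixed height

We now keep $f$, $\Delta$ and $g$ fixed, with $f$ having a finite mean. Let $0<\gamma<1/2$ and $k_n^*/n^\kappa\to\nu\in(0,\infty)$. This is alternative $A_2$ of Dehling, Vuk and Wendler (2024).

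Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{0<t<1}|W^{(0)}(t)|/(t(1-t))^\gamma$, where $W^{(0)}$ is a Brownian bridge. The asymptotic power of the test $M_n>q_\alpha\sigma$ jumps from $\alpha$ to $1$ at a critical value of $\nu$; see Lemma 7.1. The next theorem gives the worst-case order of this value for the best kernel.

**Theorem 3.** *In this setting the following statements hold.*

*(i) For every unimodal $f$ and every $\Delta\ne0$, there is a bounded kernel with $\sigma>0$ for which the test is consistent whenever $\nu^{1-\gamma}H^{4/3}>Cq_\alpha$.*

*(ii) Let $f=f_\varepsilon$ and $\Delta=\varepsilon^2$, where $0<\varepsilon\le1/4$. Then $H^2\asymp\varepsilon^3$. For every kernel with $\sigma>0$, the power tends to $\alpha$ whenever $\nu^{1-\gamma}H^{4/3}<cq_\alpha$.*

## 5. Exponential noise

A polynomial loss already occurs for a single familiar distribution.

**Theorem 4.** *Let the noise be standard exponential, $m\ge\sqrt n$ and $0<|\Delta|\le1/2$. Put $z=m^{1/2}n^{1/4}|\Delta|$.*

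*(i) Let $L=\max(n^{-1/2},2|\Delta|)$. The truncated Wilcoxon kernel $g(x)=\operatorname{sgn}(x)1_{\{|x|\le L\}}$ satisfies*
$$
\mathbb P_1(M_n\le qs_n)\le Cq^2/z\qquad\text{for all }q\ge1.
$$

*(ii) If $z\le1$, then for every kernel and all $q,t>0$,*
$$
\mathbb P_1\big(M_n>(q+t)s_n\big)\le\mathbb P_0(M_n>qs_n)+Cz/t^2 .
$$

**Remark 2.** For a central change, three different rates appear. The critical height is $n^{-1/2}$ for the CUSUM and Wilcoxon tests, by Theorem 1 of Dehling, Vuk and Wendler (2024). It is $n^{-3/4}$ for the best kernel. It is $n^{-1}$ for the envelope power, since $H^2=1-e^{-|\Delta|/2}$ and the test of Section 3.1 has error probabilities at most $2e^{-m|\Delta|/2}$.

## 6. Proofs

### 6.1. Proof of Theorem 1

We begin with a maximal inequality whose constant does not depend on the kernel. Its proof combines Hoeffding's decomposition with Doob's inequality in the usual way.

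**Lemma 6.1.** *Let $Y_1,\dots,Y_n$ be independent, and let $h_{ij}$, $i<j$, be a function of $(Y_i,Y_j)$ with $\mathbb Eh_{ij}^2\le B$. Put*
$$
a_{ij}=\mathbb E(h_{ij}\mid Y_i)-\mathbb Eh_{ij},\qquad a_{ji}=\mathbb E(h_{ij}\mid Y_j)-\mathbb Eh_{ij},
$$
*and suppose that $\sum_{j\ne i}\mathbb Ea_{ij}^2\le nA$ for every $i$. Then $S_k=\sum_{i\le k<j}(h_{ij}-\mathbb Eh_{ij})$ satisfies*
$$
\mathbb E\max_{1\le k<n}\frac{S_k^2}{n^3\big(\frac kn(1-\frac kn)\big)^{2\gamma}}\le C\Big(A+\frac Bn\Big).
$$

*Proof.* Fix $N<n$. For $k\le N$, the Cauchy–Schwarz inequality gives
$$
\Big(\sum_{i\le k<j}a_{ij}\Big)^2\le n\sum_{j\ge2}\ \max_{l\le \min(N,j-1)}\Big(\sum_{i\le l}a_{ij}\Big)^2,
$$
$$
\Big(\sum_{i\le k<j}a_{ji}\Big)^2\le N\sum_{i\le N}\max_{l\ge i}\Big(\sum_{j>l}a_{ji}\Big)^2 .
$$
The inner sums have independent centered terms. By Doob's inequality, each right-hand side has expectation at most $4Nn^2A$.

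The remainders $b_{ij}=h_{ij}-\mathbb Eh_{ij}-a_{ij}-a_{ji}$ are orthogonal, satisfy $\mathbb Eb_{ij}^2\le B$, and
$$
\sum_{i\le k<j}b_{ij}=\sum_{i\le k}\sum_{j>i}b_{ij}-\sum_{j\le k}\sum_{i<j}b_{ij}.
$$
The last double sum is a martingale in $k$. The variables $\sum_{j>i}b_{ij}$ are martingale differences when $i$ runs backward from $N$ to $1$. Another application of Doob's inequality yields
$$
\mathbb E\max_{k\le N}S_k^2\le CN(n^2A+nB).
$$

For $N/2<k\le\min(N,n/2)$ we have $\frac kn(1-\frac kn)\ge N/(4n)$. We sum over powers of two $N<n$ and use $\sum_N(N/n)^{1-2\gamma}\le C$. This handles $k\le n/2$. Reversing the order of the indices handles the remaining $k$. ∎

Under the hypothesis, Lemma 6.1 and (1) give $\mathbb E_0M_n^2\le Cs_n^2$. This proves Theorem 1(i).

For the alternative, put
$$
A=\sup_s\mathbb E\psi(\xi+s)^2,\qquad B=\sup_s\mathbb Eg(\xi-\eta+s)^2 .
$$
Then $s_n^2\le A+B/n$, and Lemma 6.1 gives $\operatorname{Var}_1G_n^\gamma(k^*)\le C(A+B/n)$. It follows that
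$$
\mathbb P_1(M_n\le qs_n)\le\frac{Cq^2(A+B/n)}{mu^2},\qquad q\ge1. \tag{5}
$$
Indeed, if $qs_n\le\sqrt m|u|/2$, this follows from (2) and Chebyshev's inequality. Otherwise the right-hand side exceeds one for $C\ge4$.

The main step is the following inequality for unimodal densities.

**Lemma 6.2.** *Let $f$ be unimodal, $a=H^2$ and $a^{3/2}\le\theta\le a^{4/3}$. There is an $L>0$ such that $g_{L,\Delta}$ satisfies $u>0$ and*
$$
A\le\frac{Cu^2}{\theta},\qquad B\le\frac{C\theta^2u^2}{a^6}.
$$

*Proof.* Dividing the observations by $2\Delta$, we may assume $\Delta=1/2$. Norms and inner products are those of $L^2(\mathbb R)$. Write
$$
K(x)=(L-|x|)_+,\qquad Q=\sup_x\mathbb P(x\le\xi\le x+L).
$$
For a function $\varphi$, define
$$
\bar\varphi(x)=\int_{x-L}^x\varphi(t)\,dt,\qquad V\varphi=\bar\varphi-\bar\varphi(\cdot-1),\qquad D\varphi=\varphi-\varphi(\cdot-\tfrac12).
$$

*Step 1: reduction to two inequalities.* For integrable $\varphi,\chi$ we have $\langle\bar\varphi,\bar\chi\rangle=\iint K(x-y)\varphi(x)\chi(y)\,dx\,dy$, so
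$$
\langle V\varphi,V\chi\rangle=\iint\big[2K(x-y)-K(x-y+1)-K(x-y-1)\big]\varphi(x)\chi(y)\,dx\,dy. \tag{6}
$$
In particular, $\|Vf\|^2=2u$. Thus $2u$ is a squared maximum mean discrepancy in the sense of Gretton et al. (2012).

Moreover, $\psi(x)=-\int_{x+1/2}^{x+1/2+L}Vf(t)\,dt$. The Cauchy–Schwarz inequality and Fubini's theorem give $A\le2LQu$. The kernel is bounded by $\min(L,1)$ and vanishes outside two intervals of length $2L$, so $B\le4\min(L,1)^2Q$. It suffices to find $L$ with $u>0$ and
$$
\frac{LQ}{u}\le\frac C\theta,\qquad \frac{\min(L,1)^2\,Q}{u^2}\le\frac{C\theta^2}{a^6}. \tag{7}
$$

*Step 2: nested intervals.* Let $I\subset J=(x_1,x_2)$ be bounded intervals. By (6),
$$
\langle V1_I,V1_J\rangle=\int_I\big[\rho(x-x_1)+\rho(x_2-x)\big]dx,\qquad \rho(t)=\int_0^1\big[K(t-s)-K(t+s)\big]ds .
$$
For $t\ge0$, the integrand defining $\rho$ is nonnegative. For $1/4\le t\le L$ and $s\le1/4$ it is at least $s$, so $\rho(t)\ge1/32$ for these $t$. Also,
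$$
\langle D1_I,D1_J\rangle=|I\cap(x_1,x_1+\tfrac12)|+|I\cap(x_2-\tfrac12,x_2)| .
$$
Both inner products are therefore nonnegative.

Suppose that $L\ge2$ and $1/2\le w\le\min(|I|,L/2)$. If $I$ meets $(x_1,x_1+\frac12)$, then $(I-x_1)\cap[\frac14,L]$ has length at least $w/2$. The same holds at the other endpoint. Hence
$$
\langle V1_I,V1_J\rangle\ge\frac w{32}\,\langle D1_I,D1_J\rangle. \tag{8}
$$

*Step 3: decomposition by levels.* Up to null sets, the sets $I_y=\{f>y\}$, $y>0$, are nested bounded intervals. Let $\ell(y)=|I_y|$. For a Borel set $S\subset(0,\infty)$, put
$$
f_S=\int_S1_{I_y}\,dy,\qquad \varphi_S=\int_S1_{I_y}\,\frac{dy}{2\sqrt y}.
$$
For $S=(0,\infty)$ these functions are $f$ and $\sqrt f$. Expanding squared norms as double integrals over levels, we obtain from Step 2 that
$$
\|Vf_S\|^2\le2u. \tag{9}
$$
If $L\ge2$, $1/2\le w\le L/2$, $S\subset[y_0,\infty)$ and $\ell\ge w$ on $S$, then (8) and (9) give
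$$
\|D\varphi_S\|^2\le\frac{16u}{wy_0}. \tag{10}
$$

Let $y_*=\sup\{y>0:\ell(y)\ge1/2\}$, with $\sup\emptyset=0$. Split the levels into
$$
S_0=(0,\min(a/8,y_*)),\qquad S_1=(a/8,y_*),\qquad S_2=(y_*,\infty).
$$
Since $\|D1_{I_y}\|\le1$, we have $\|D\varphi_{S_0}\|\le\sqrt{a/8}$. As $\|D\sqrt f\|=\sqrt{2a}$, at least one of $\|D\varphi_{S_1}\|^2$ and $\|D\varphi_{S_2}\|^2$ is at least $a/4$.

*Step 4: the case $\|D\varphi_{S_2}\|^2\ge a/4$.* The function $p=f_{S_2}=(f-y_*)_+$ vanishes outside an interval of length $1/2$. We have $\varphi_{S_2}=(\sqrt f-\sqrt{y_*})_+$, so
$$
\int\varphi_{S_2}^2\ge a/8,\qquad \varphi_{S_2}^2\le p,\qquad y_*\varphi_{S_2}^2\le p^2 .
$$
Choose $L=\min(1/2,a/y_*)$, with $a/0=\infty$, and put $v=u/L$.

The functions $\bar p$ and $\bar p(\cdot-1)$ have disjoint supports up to a null set, so (9) gives $\|\bar p\|^2\le u$. Since $K\ge L/2$ on $[-L/2,L/2]$, every interval $J$ of length $L/2$ satisfies $\int_Jp\le\sqrt{2v}$. In particular,
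$$
Q\le y_*L+2\sqrt{2v}\le a+2\sqrt{2v}.
$$

If $L=1/2$, then $a/8\le\int p\le2\sqrt{2v}$.

Otherwise $L=a/y_*$. Place the mode at $0$. Monotonicity gives $Lp(x)\le\bar p(x+L)$ for $x<-L$, and $Lp(x)\le\bar p(x)$ for $x>L$. Hence $L^2\int_{|x|>L}p^2\le u$, and
$$
\frac a8\le\int_{-L}^Lp+\frac1{y_*}\int_{|x|>L}p^2\le4\sqrt{2v}+\frac va .
$$

In both cases $v\ge ca^2$, and so $Q\le C\sqrt v$. The left-hand sides in (7) are $Q/v\le C/a$ and $Q/v^2\le C/a^3$. As $a^{3/2}\le\theta\le a$, this proves (7).

*Step 5: the case $\|D\varphi_{S_1}\|^2\ge a/4$.* Put $L_0=a^2\theta^{-3/2}\ge1$. Let $L$ be the first of the numbers $2,4,8,\dots$ for which
$$
L\ge L_0\quad\text{or}\quad\ell(aL)\le L .
$$
Then $L\le2L_0$.

Split $S_1$ at the level $aL/2$. On the lower part, $\ell\ge L/4$. For $L=2$ this holds because $y<y_*$, and for $L>2$ because $\ell(aL/2)>L/2$. Apply (10) with $(w,y_0)=(L/4,a/8)$ to the lower part and with $(w,y_0)=(1/2,aL/2)$ to the upper part. This gives $a/4\le Cu/(aL)$, that is,
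$$
u\ge ca^2L. \tag{11}
$$

To bound $Q$, define $P_\varphi(x)=\int_{x-1}^x\bar\varphi(t)\,dt$ for integrable $\varphi\ge0$. Then
$$
P_\varphi'=V\varphi,\qquad\int P_\varphi=L\int\varphi,\qquad \sup P_\varphi\ge\frac12\sup_x\int_x^{x+L}\varphi .
$$
The last inequality holds because $P_\varphi(x)\ge\int_{x-L}^{x-1}\varphi$ and $L-1\ge L/2$. An inequality of Nash (1958) type now follows:
$$
(Q/2)^{3/2}\le\sup P_f^{3/2}\le\frac32\int P_f^{1/2}|P_f'|\le\frac32\sqrt{2Lu}.
$$
Thus $Q\le C(Lu)^{1/3}$. Together with (11), this gives
$$
\frac{LQ}u\le CL^{2/3}a^{-4/3}\le\frac C\theta,\qquad \frac Q{u^2}\le CL^{-4/3}a^{-10/3}.
$$
If $L\ge L_0$, the last bound is at most $C\theta^2a^{-6}$, and (7) holds.

If $L<L_0$, then $\ell(aL)\le L$. The function $p=(f-aL)_+$ vanishes outside an interval of length $L$, and $P_p$ vanishes outside one of length $3L$. By (9),
$$
\frac12\int p\le\sup P_p\le\int|Vp|\le\sqrt{6Lu}.
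$$
Hence $Q\le aL^2+C\sqrt{Lu}$. By (11), $Q/u^2\le Ca^{-3}\le C\theta^2a^{-6}$, and (7) holds again. ∎

We can now prove Theorem 1(ii). The claim is trivial when $ra<1$. Since $r\le n^{2/3}$, we may assume $n\ge a^{-3/2}$. Apply Lemma 6.2 with
$$
\theta=\min(a^{4/3},a^2n^{1/3})\in[a^{3/2},a^{4/3}].
$$
As $\theta^3\le a^6n$, we get $A+B/n\le Cu^2/\theta$. For $ra\ge1$,
$$
m\theta=\min\big((am^{3/4})^{4/3},(am^{1/2}n^{1/6})^2\big)\ge(ra)^{4/3}.
$$
Inequality (5) completes the proof. ∎

### 6.2. Proof of Theorem 2

We first let $f=f_\varepsilon$ with arbitrary $0<\varepsilon\le1/2$. No constant below depends on $\varepsilon$. Since $f(x)=e^{-x}\mathbb E[e^Z1_{\{Z\le x\}}]$,
$$
f(x)\le Ce^{-x}1_{\{x\ge-1/2\}},\qquad f(x)\ge ce^{-x}\ \ (x\ge0),\qquad f\ge\varepsilon\ \text{ on }[-b,b). \tag{12}
$$
Away from its jumps, $|f'(x)|\le Ce^{-|x|}$. For $|s|\le1/2$, the function $d=f(\cdot-s)-f$ therefore vanishes on $(-\infty,-1)$ and satisfies
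$$
|d(x)|\le C|s|e^{-|x|}+2\varepsilon\,1_{\{||x|-b|\le|s|\}}. \tag{13}
$$

For $\varepsilon\le1/4$ we obtain
$$
H^2\ge\tfrac12\varepsilon\min(|\Delta|,\tfrac12),\qquad\text{and}\qquad H^2\le C\varepsilon|\Delta|\ \text{ if }|\Delta|\le2\varepsilon^2. \tag{14}
$$
The first bound comes from the interval on which only one of the two densities is positive. For the second, take $s=\Delta$. Wherever $d\ne0$, the larger density is at least $c\varepsilon e^{-|x|}$. Thus $H^2\le C\varepsilon^{-1}\int d^2e^{|x|}dx\le C(\Delta^2/\varepsilon+\varepsilon|\Delta|)$.

Put $\|\varphi\|_*^2=\int\varphi(x)^2e^{-|x|}dx$ and $\lambda(x)=\frac12e^{-|x|}$. Translation by $t$ increases $\|\cdot\|_*$ by at most the factor $e^{|t|/2}$, so
$$
\|\varphi*\chi\|_*\le\|\varphi\|_*\int e^{|t|/2}|\chi(t)|\,dt. \tag{15}
$$
The density of $\xi-\eta$ is $\mathbb E\lambda(x-Z+Z')$, where $Z'$ is an independent copy of $Z$. It lies between $ce^{-|x|}$ and $Ce^{-|x|}$. By (1), every kernel satisfies
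$$
\|g\|_*\le C\sqrt n\,s_n. \tag{16}
$$

The next lemma is where oddness is essential. It shows that $\sigma$ controls $\psi$ even where $f$ is small or zero.

**Lemma 6.3.** *Let $|\Delta|\le1/2$ and $0<h\le1$, and put $R_h=h^{-1/2}\sigma+(h^{3/2}+\varepsilon h^{1/2})\|g\|_*$. Every kernel satisfies*

*(a) $\|\psi\|_*\le C\sigma$;*

*(b) $|u|\le C(|\Delta|+\varepsilon|\Delta|^{1/2})\sigma$;*

*(c) $|u|\le C|\Delta|(\sigma+\varepsilon R_h)$ and $\sup_{|x|\le1}|\psi(x)|\le CR_h$.*

*Proof.* Let $w=g*\lambda$ and $W(x)=\mathbb Ew(x-Z)$. Both functions are odd and continuously differentiable. Also, $w'=g*\lambda'$ is locally absolutely continuous with $w''=w-g$. By (15), the functions $w,w',w'',W,W'$ all have $\|\cdot\|_*$-norm at most $C\|g\|_*$.

The exponential density equals $\lambda-\lambda'$, and $\lambda$ is the density of the difference of two independent standard exponential variables. Hence
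$$
\psi=W-W',\qquad u=\mathbb EW(Z+\Delta).
$$
Integration by parts gives, for every $x$,
$$
\int_0^\infty(W^2-2WW')(x+t)\,e^{-t}dt=W(x)^2. \tag{17}
$$
There is no boundary term at infinity, because $W(x+t)^2e^{-t}$ and its derivative are integrable. Averaging (17) over $x=Z$ yields
$$
\sigma^2=\mathbb EW(Z)^2+\mathbb EW'(\xi)^2 .
$$
Since $W'$ is even, the lower bound on $f$ in (12) for $x\ge0$ gives $\|W'\|_*\le C\sigma$. Taking $x=0$ in (17) and using the Cauchy–Schwarz inequality gives $\|W\|_*\le2\|W'\|_*$. This proves (a).

As $\mathbb EW(Z)=0$, we have $u=\int_0^\Delta\mathbb EW'(Z+t)\,dt$. Separating the uniform part of $Z$ from its atoms, and using that $W'$ is even, we get
$$
|u|\le|\Delta|\int_{-1}^1|W'|+\varepsilon\int_{b-|\Delta|}^{b+|\Delta|}|W'|. \tag{18}
$$
The Cauchy–Schwarz inequality gives (b).

For (c), let $T_h\varphi(x)$ be the average of $\varphi$ over $[x-h,x+h]$. On $[-3/2,3/2]$, Taylor's formula and the Cauchy–Schwarz inequality give
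$$
|w-T_hw|\le Ch^{3/2}\|w''\|_*,\qquad|w'-T_hw'|\le Ch^{1/2}\|w''\|_* .
$$
Moreover,
$$
W'(x)=w(x+b)-w(x-b)+\varepsilon\big(w'(x+b)+w'(x-b)\big),
$$
and $|T_hW'|\le Ch^{-1/2}\sigma$ on $[-1,1]$. Therefore $|W'|\le CR_h$ on $[-1,1]$. Together with (18) and $W(0)=0$, this proves (c). ∎

A bound on the drift alone does not bound the power, since the change could also alter the fluctuations. We control these by a coupling.

**Lemma 6.4.** *For $|\Delta|\le1/2$, there is a coupling of the two samples such that, for every kernel,*
$$
\mathbb E\big(M_n^{(1)}-M_n^{(0)}\big)^2\le C\Big(mu^2+\varepsilon\int_{||x|-b|\le|\Delta|}\psi(x)^2dx+(1+\sqrt m)|\Delta|s_n^2\Big).
$$

*Proof.* Reversing time or adding a constant to all observations leaves $M_n$ unchanged. We may therefore assume that $k^*\le n/2$, and that $X_i$ has density $f(\cdot-s_i)$, where $s_i=s=-\Delta$ for $i\le k^*$ and $s_i=0$ otherwise. Let $d=f(\cdot-s)-f$.

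Take independent pairs $Y_i=(X_i,X_i')$ in which $X_i'$ has density $f$. For $i>k^*$, put $X_i'=X_i$. For $i\le k^*$, use a maximal coupling. On the event $\{X_i\ne X_i'\}$, the two variables then have subdensities $d_+$ and $d_-$. We apply Lemma 6.1 to
$$
h_{ij}=g(X_j-X_i)-g(X_j'-X_i'),
$$
which is antisymmetric in $i,j$.

For any $i\ne j$,
$$
\mathbb E(h_{ij}\mid Y_j)=\big[\psi(X_j)-\psi(X_j')\big]+\big[\psi(X_j-s_i)-\psi(X_j)\big].
$$
The first bracket has second moment at most $2\int\psi^2|d|$. The second bracket vanishes unless $i\le k^*$, in which case it equals $(g*d)(X_j)$.

By Lemma 6.3(a), $\|g*d\|_*\le C\sigma$. By (13) and (15), also $\|g*d\|_*\le C|\Delta|\|g\|_*$. The density of $X_j$ is at most $Ce^{-|x|}$. Multiplying the two bounds and using (1) and (16), we find
$$
\mathbb E(g*d)(X_j)^2\le C|\Delta|\sqrt n\,s_n^2 .
$$
This term occurs for at most $k^*=\tau n$ indices $i$, and $\tau\sqrt n\le2\sqrt m$. In Lemma 6.1 we may thus take
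$$
A=C\Big(\int\psi^2|d|+\sqrt m\,|\Delta|s_n^2\Big).
$$

Next, $h_{ij}=0$ unless $X_i\ne X_i'$ or $X_j\ne X_j'$. On the first of these events, (12) and (13) show that $X_i-X_j$ and $X_i'-X_j'$ have subdensities at $t$ bounded by
$$
C\int_{t-1}^\infty|d(x)|e^{t-x}dx\le C|\Delta|e^{-|t|}.
$$
The same holds on the second event with $i$ and $j$ interchanged. Hence
$$
\mathbb Eh_{ij}^2\le C|\Delta|\|g\|_*^2\le C|\Delta|ns_n^2.
$$

The difference $|M_n^{(1)}-M_n^{(0)}|$ is at most the maximal absolute difference of the two weighted processes. By (2) and Lemma 6.1, its second moment is at most
$$
C\Big(mu^2+\int\psi^2|d|+(1+\sqrt m)|\Delta|s_n^2\Big).
$$
Bounding $\int\psi^2|d|$ by (13) and Lemma 6.3(a) finishes the proof. ∎

Now take $\varepsilon$ as in Theorem 2. Then $\varepsilon=\sqrt m/r\le m^{-1/6}\le1/4$. By (14),
$$
\sqrt m\,\min(|\Delta|,\tfrac12)\le2rH^2\le2 .
$$
Since $\sqrt m\ge64$, it follows that $|\Delta|<1/2$. Thus $z_0=\sqrt m|\Delta|$ satisfies $z_0\le2rH^2\le2$.

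If $\varepsilon=m^{-1/4}$, Lemma 6.3(b) gives $mu^2\le C(z_0^2+z_0)\sigma^2$.

If $\varepsilon=n^{-1/6}$, take $h=\varepsilon^2$ in Lemma 6.3(c). By (16),
$$
\varepsilon R_h\le\sigma+2\varepsilon^3\|g\|_*\le Cs_n,
$$
so $mu^2\le Cz_0^2s_n^2$.

In either case, the first and third terms in Lemma 6.4 are at most $Cz_0s_n^2$. By Lemma 6.3(a), the second is at most $C\varepsilon\sigma^2\le Cm^{-1/6}s_n^2$. This proves the first assertion of Theorem 2, and Markov's inequality gives the second. ∎

*Proof of (4).* The two blocks of $\lceil m\rceil$ observations lie on opposite sides of the change. By (12), each minimum is within $|\Delta|/2$ of the left endpoint of its support, except with probability at most $e^{-m\varepsilon|\Delta|/2}$. If both minima are that close, the test decides correctly. Finally, $|\Delta|\le2m^{-1/2}\le2\varepsilon^2$, so (14) gives $\varepsilon|\Delta|\ge cH^2$. ∎

### 6.3. Proof of Theorem 3

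For (i), Lemma 6.2 with $\theta=a^{4/3}$ gives a bounded kernel with $u>0$ and $u\ge cH^{4/3}\sigma$. If $\sigma=0$, add a sufficiently small multiple of $\operatorname{sgn}$. This makes $\sigma$ positive and preserves the inequality. Now apply Lemma 7.1.

For (ii), (14) gives $H^2\asymp\varepsilon^3$. By Lemma 6.3(b), every kernel satisfies $|u|\le C\varepsilon^2\sigma\le CH^{4/3}\sigma$. Also, $\mathbb Eg(\xi-\eta+\Delta)^2\le C\|g\|_*^2<\infty$. Lemma 7.1 gives the claim. ∎

### 6.4. Proof of Theorem 4

For (i), we may assume $z\ge1$. Note that $L\le1$ and
$$
\psi(x)=\int_0^L\big(f(x-t)-f(x+t)\big)\,dt.
$$
Thus $|\psi|\le L$ everywhere, and $|\psi(x)|\le L^2$ for $|x|>L$. In (5) this gives $A\le3L^3$ and $B/n\le L/n\le L^3$. Furthermore,
$$
|u|=\int_0^L\big(\lambda(x-|\Delta|)-\lambda(x+|\Delta|)\big)dx\ge\int_{L/2}^Le^{-x}\sinh|\Delta|\,dx\ge cL|\Delta| .
$$
Since $m\ge\sqrt n$, we have $m|\Delta|\ge z$. Hence
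$$
\frac{mu^2}{A+B/n}\ge\frac{cm\Delta^2}{L}=c\min\Big(z^2,\frac{m|\Delta|}2\Big)\ge cz,
$$
and (5) proves (i).

For (ii), use Lemmas 6.3 and 6.4 with $\varepsilon=1/2$, $b=0$ and $h=n^{-1/2}$. By (1) and (16), $R_h\le Cn^{1/4}s_n$. Therefore
$$
mu^2\le Cz^2s_n^2,\qquad\int_{|x|\le|\Delta|}\psi^2\le C|\Delta|\sqrt n\,s_n^2\le Czs_n^2,\qquad(1+\sqrt m)|\Delta|\le2z .
$$
Lemma 6.4 gives $\mathbb E(M_n^{(1)}-M_n^{(0)})^2\le Czs_n^2$. Markov's inequality completes the proof. ∎

## 7. An auxiliary result from the literature

The following result is used only in the proof of Theorem 3.

**Lemma 7.1** (Dehling, Vuk and Wendler, 2024; Theorems 3 and 4 of the arXiv version). *Let $0<\gamma<1/2$ and $k_n^*/n^\kappa\to\nu\in(0,\infty)$. Fix $\Delta$, a noise distribution with finite mean, and an odd function $g$. Suppose that $g(\xi-\eta)$ and $g(\xi-\eta+\Delta)$ are square-integrable and that $\sigma>0$. Then, under the alternative,*
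$$
M_n\ \xrightarrow{\ \mathcal D\ }\ \max\Big\{\nu^{1-\gamma}|u|,\ \sigma\sup_{0<t<1}\frac{|W^{(0)}(t)|}{(t(1-t))^\gamma}\Big\}.
$$
*The power of the test $M_n>q_\alpha\sigma$ tends to $1$ if $\nu^{1-\gamma}|u|>q_\alpha\sigma$, and to $\alpha$ if $\nu^{1-\gamma}|u|<q_\alpha\sigma$.*

To match the normalization of that paper, absorb the mean of the noise into $\mu$ and multiply $g$ by a constant so that $\sigma=1$ and $u\ge0$.

## References

S. Compton and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

M. Csörgő and L. Horváth (1997). *Limit Theorems in Change-Point Analysis*. Wiley, Chichester.

H. Dehling, D. Vogel and M. Wendler (2026). First versus full or first versus last: U-statistic change-point tests under fixed and local alternatives. arXiv:2602.16789.

H. Dehling, K. Vuk and M. Wendler (2022). Change-point detection based on weighted two-sample U-statistics. *Electron. J. Stat.* 16, 862–891.

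H. Dehling, K. Vuk and M. Wendler (2024). Power of weighted test statistics for structural change in time series. *Electron. J. Stat.* 18, 2208–2240. arXiv:2302.08795.

D. Ferger (1994). On the power of nonparametric changepoint-tests. *Metrika* 41, 277–292.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola (2012). A kernel two-sample test. *J. Mach. Learn. Res.* 13, 723–773.

F. R. Hampel (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* 69, 383–393.

J. L. Hodges and E. L. Lehmann (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27, 324–335.

L. Horváth, C. Miller and G. Rice (2020). A new class of change point test statistics of Rényi type. *J. Bus. Econom. Statist.* 38, 570–579.

H. C. L. Law, C. Yau and D. Sejdinovic (2017). Testing and learning on distributions with symmetric noise invariance. arXiv:1703.07596.

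L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

J. Nash (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 931–954.

B. Szyszkowicz (1991). Changepoint problems and contiguous alternatives. *Statist. Probab. Lett.* 11, 299–308.

N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. *Ann. Statist.* 51, 1586–1610.
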